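# A short proof of the error bounds for linear regression with heteroskedastic errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset-of-signals model for linear regression, the $n$ responses carry Gaussian noise of unknown variances, and only $m$ of these variances are promised to be at most 1. Chaudhary, Bhaskara, Lattanzi and Vassilvitskii proved two guarantees for this model by separate arguments. L1 regression has $\ell_2$ error $O(d\sqrt{n\log n}/m)$ on well-spread random designs, and iterative truncation has error $O(\sqrt{nd\log n}/m)$ in a data-dependent norm on suitable fixed designs.

We obtain both bounds from one short argument, whose only outside tool is the scalar Hoeffding inequality. It treats the most accurate observations as noiseless and applies the triangle inequality. It uses no nets, no derivatives or curvature of the loss, and no decomposition over scales. In particular, L1 regression attains both bounds without an initial estimate. The same lemmas also give a short analysis of iterative truncation itself.

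## 1 Introduction

When measurements come from sources of unequal quality, a single very noisy source can ruin least squares. Reweighting would repair this, but one observation per source is too little to estimate the weights. The *subset-of-signals* model asks what can be recovered if we know only that $m$ of the $n$ sources are reliable. It was first studied for mean estimation [Liang and Yuan, 2020, Compton and Valiant, 2024], following the work of Chierichetti et al. [2014].

For regression, Chaudhary et al. [2026] analyze two estimators. For L1 regression, they compare one-sided derivatives of the loss at the true parameter and at the minimizer. Both the direction and the length of the error are random, so they take a net of directions and a dyadic grid of lengths. For iterative truncation, they split each update into a mean and a fluctuation. The mean requires a bias estimate for truncated Gaussians, and the fluctuation requires another net.

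We show that both results follow from one lower bound on $\sum_{i\in G}|\langle x_i,u\rangle|$, where $G$ is a single set of observations whose noise happens to be small. This sum is homogeneous in $u$, so the length of $u$ plays no role. Its minimum over the sphere is attained at a direction determined by fewer than $d$ data points, so only $n^d$ directions need to be checked.

### 1.1 Our Results

**Setup and Notation.** For an unknown $\beta^*\in\mathbb R^d$, we observe pairs $(x_i,y_i)$, $i\in[n]$, with

$$y_i=\langle x_i,\beta^*\rangle+\epsilon_i,\qquad \epsilon_i=\sigma_i\xi_i. \tag{1}$$

The $x_i$ are independent, and may be deterministic. The $\xi_i$ are independent standard Gaussians, independent of the design. The $\sigma_i\ge0$ are unknown. Throughout, $n\ge2$ and

$$L:=\sqrt{nd\ln n}.$$

**Subset of Signals model.** There is a fixed, unknown set $S$ of $m$ indices with $\sigma_i\le1$ for $i\in S$. The other $\sigma_i$ are arbitrary.

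**L1 Error Minimization.** Let $\hat\beta$ be any minimizer of

$$F(\beta):=\sum_{i=1}^n|y_i-\langle x_i,\beta\rangle|. \tag{2}$$

One can be found by linear programming. The first result is Theorem 1.1 (also Theorem 3.2) of Chaudhary et al., with explicit constants.

**Theorem 1.1.** *Suppose that $\|x_i\|\le1$ for all $i$, and that for some $c\in(0,1]$,*

$$\Pr\big[\langle x_i,\theta\rangle\ge c/\sqrt d\,\big]\ge\tfrac14\qquad\text{for all } i\in S \text{ and all unit vectors }\theta.$$

*If $m\ge64L/c$, then with probability at least $1-n^{-6}$,*

$$\|\hat\beta-\beta^*\|\le\frac{512}{c^2}\cdot\frac{d\sqrt{n\ln n}}{m}.$$

The second result implies their Theorem 1.2, with L1 regression as the efficient algorithm. It dispenses with their initial estimate.

**Theorem 1.2.** *Suppose that the design is fixed, that $\Sigma_n:=\frac1n\sum_{i=1}^n x_ix_i^\top\succ0$, and that for some $c_1\in(0,1]$ and $C\ge1$,*

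$$\frac1m\sum_{i\in S}x_ix_i^\top\succeq c_1\Sigma_n,\qquad \frac1m\sum_{i\in S}\langle x_i,u\rangle^4\le C\,(u^\top\Sigma_nu)^2\quad\forall u\in\mathbb R^d. \tag{3}$$

*Put $\alpha=c_1^2/(8C)$. If $m\ge16L/\alpha$, then with probability at least $1-n^{-6}$,*

$$\|\hat\beta-\beta^*\|_{\Sigma_n}\le\frac{32}{\alpha^2}\cdot\frac{\sqrt{nd\ln n}}{m}.$$

**Remark.** The restrictions $c\le1$ and $C\ge1$ lose nothing, since decreasing $c$ or increasing $C$ preserves the design assumptions.

**Iterative Truncation.** Theorem 4.1 of Chaudhary et al. asserts the second bound for their particular algorithm. We prove this too (Theorem 4.1 below), and show that fewer iterations suffice.

## 2 Notation and Organization

We write $\|u\|$ for the Euclidean norm and $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$. Truncation to $[-\delta,\delta]$ is denoted by $\phi_\delta(r)=\max(-\delta,\min(r,\delta))$.

The hypotheses of each theorem imply $n\ge m\ge32L$. We therefore assume throughout that $n\ge5$ and $d\le\min(n,L)$.

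We use the inequality of Hoeffding [1963]: if the $Y_i$ are independent and $Y_i$ lies in an interval of length $\ell_i$, then for $\lambda>0$,

$$\Pr\Big[\sum_i(Y_i-\mathbb EY_i)<-\lambda\Big]\le\exp\Big(-2\lambda^2\Big/\sum_i\ell_i^2\Big). \tag{4}$$

We also use that $\Pr[|\xi_i|\le t]\ge t/2$ for $t\in[0,1]$. This holds because the left side is concave in $t$, vanishes at $0$, and exceeds $1/2$ at $1$.

**Organization.** Section 3 contains the complete proofs of Theorems 1.1 and 1.2. Section 4 treats iterative truncation. Appendix A discusses related work and credits the ideas we borrow. Appendix B covers the convention $|S|\ge m$, which some statements of Chaudhary et al. allow.

## 3 The L1 Regression Estimator

After a change of coordinates, the designs in both theorems have the following property.

**Definition 3.1.** For $\alpha\in(0,\frac12]$, the design is *$\alpha$-spread* if $\sum_{i=1}^n\|x_i\|^2\le nd$ almost surely and, for every unit vector $\theta$,

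$$\sum_{i\in S}\mathbb E\min\big(|\langle x_i,\theta\rangle|,1\big)\ge2\alpha m. \tag{5}$$

**Theorem 3.2.** *If the design is $\alpha$-spread and $m\ge16L/\alpha$, then with probability at least $1-n^{-6}$, every minimizer of $F$ satisfies $\|\hat\beta-\beta^*\|\le32L/(\alpha^2m)$.*

**Analysis Outline.** Think of $\alpha$ as a constant. A large multiple of $L$ observations have noise $O(L/m)$. If we move from $\beta^*$ by a vector $u$ much longer than this, their total loss grows by a large multiple of $L\|u\|$ (Lemmas 3.3 and 3.4). The other observations have random signs, so together they can save only $4L\|u\|$ (Lemma 3.5).

We begin with the classical fact that a best-fitting hyperplane in the $\ell_1$ sense is determined by data points lying on it.

**Lemma 3.3.** *Let $\{x_i\}_{i\in G}$ be finitely many vectors in $\mathbb R^d$, and let $N(\theta)=\sum_{i\in G}|\langle x_i,\theta\rangle|$. There is a set $I\subseteq G$ with $|I|<d$ such that every unit vector orthogonal to $\{x_i\}_{i\in I}$ minimizes $N$ on the unit sphere.*

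*Proof.* Take a minimizer $\theta$, and let $I$ index a maximal linearly independent family among the $x_i$ orthogonal to $\theta$. Then $|I|<d$. If $N(\theta)=0$, this family spans all the $x_i$ and the claim follows.

If $N(\theta)>0$, we show that $\pm\theta$ are the only unit vectors orthogonal to the family. Otherwise, some $v\ne0$ is orthogonal both to the family and to $\theta$. When $v$ is short enough, each $\langle x_i,\theta\pm v\rangle$ has the same sign (possibly zero) as $\langle x_i,\theta\rangle$. This gives the contradiction

$$2N(\theta)=N(\theta+v)+N(\theta-v)\ge2\sqrt{1+\|v\|^2}\,N(\theta).\qquad\square$$

**Lemma 3.4.** *Let the design be $\alpha$-spread. Fix $t>0$, and put $p=\Pr[|\xi_1|\le t]$ and $G=\{i\in S:|\xi_i|\le t\}$. With probability at least $1-n^{-7}$,*

$$\sum_{i\in G}\big(|\langle x_i,u\rangle|-\alpha\|u\|\big)\ge(\alpha pm-3L)\|u\|\qquad\forall u\in\mathbb R^d. \tag{6}$$

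*Proof.* For each $I\subseteq S$ with $|I|<d$, let $\theta_I$ be a unit vector orthogonal to $\{x_i\}_{i\in I}$, computed from these vectors alone (say by Gram–Schmidt). By Lemma 3.3 and homogeneity, it suffices to check (6) at the vectors $\theta_I$. There are at most $n^d$ of them.

Fix $I$ and condition on $\{x_i\}_{i\in I}$, which fixes $\theta_I$. The variables

$$Y_i=\mathbf 1[i\in G]\cdot\big(\min(|\langle x_i,\theta_I\rangle|,1)-\alpha\big),\qquad i\in S,$$

are then independent and lie in $[-\alpha,1-\alpha]$. Their sum is at most the left side of (6) at $\theta_I$. The conditioning changes fewer than $d$ terms of (5), each by at most 1. So the conditional mean of $\sum_iY_i$ is at least

$$p(2\alpha m-d-\alpha m)\ge\alpha pm-L.$$

By (4), the sum falls below $\alpha pm-3L$ with probability at most $e^{-8L^2/m}\le n^{-8d}$. A union bound over $I$ finishes the proof. $\square$

**Lemma 3.5.** *Suppose that $\sum_i\|x_i\|^2\le nd$, and let each $\eta_i\in[-1,1]$ be a fixed odd function of $\xi_i$. With probability at least $1-2n^{-7}$, we have $\|\sum_i\eta_ix_i\|\le4L$.*

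*Proof.* Condition on the design. The $\eta_i$ are independent with mean zero. By (4), each coordinate $j$ satisfies $(\sum_i\eta_ix_{ij})^2\le16\ln n\sum_ix_{ij}^2$, except with probability $2n^{-8}$. Sum over the $d\le n$ coordinates. $\square$

*Proof of Theorem 3.2.* Put $p=8L/(\alpha m)\le\frac12$, and choose $t$ with $\Pr[|\xi_1|\le t]=p$. Then $t\le2p$. Let $G$ be as in Lemma 3.4, and let $\eta_i=\operatorname{sign}(\xi_i)\mathbf 1[i\notin G]$. The conclusions of Lemmas 3.4 and 3.5 both hold except with probability $3n^{-7}\le n^{-6}$.

Take any $u$ with $\|u\|\ge2t/\alpha$, and write $a_i=\langle x_i,u\rangle$. For $i\in G$ we have $2|\epsilon_i|\le2t\le\alpha\|u\|$. For $i\notin G$ we have $|\epsilon_i|=\eta_i\epsilon_i$. Therefore

$$|\epsilon_i-a_i|-|\epsilon_i|\ \ge\ \begin{cases}|a_i|-2|\epsilon_i|\ \ge\ |a_i|-\alpha\|u\|, & i\in G,\\[2pt] \eta_i(\epsilon_i-a_i)-\eta_i\epsilon_i\ =\ -\eta_ia_i, & i\notin G.\end{cases}$$

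Summing over $i$ gives

$$F(\beta^*+u)-F(\beta^*)\ \ge\ (8L-3L)\|u\|-4L\|u\|\ >\ 0.$$

So every minimizer lies within distance $2t/\alpha\le32L/(\alpha^2m)$ of $\beta^*$. $\square$

It remains to change coordinates. For an invertible symmetric matrix $A$, replacing $x_i$ by $Ax_i$ and $\beta$ by $A^{-1}\beta$ preserves (1) and (2).

*Proof of Theorem 1.1.* Replace $x_i$ by $\sqrt d\,x_i$, so that $\sum_i\|x_i\|^2\le nd$. The hypothesis, applied to $\theta$ and $-\theta$, now gives $\Pr[|\langle x_i,\theta\rangle|\ge c]\ge\frac12$ for $i\in S$. Thus (5) holds with $\alpha=c/4$. Apply Theorem 3.2, and multiply the error by $\sqrt d$ to return to the original coordinates. $\square$

*Proof of Theorem 1.2.* Replace $x_i$ by $\Sigma_n^{-1/2}x_i$. Then $\sum_i\|x_i\|^2=nd$, and the error norm becomes Euclidean. For a unit vector $\theta$, put $b_i=\langle x_i,\theta\rangle$, and let $R=2C/c_1\ge1$. Considering the cases $b_i^2\le R$ and $b_i^2>R$ shows that $b_i^2\le R\min(b_i^2,1)+b_i^4/R$. By (3),

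$$\sum_{i\in S}\min(b_i^2,1)\ge\frac{m}{R}\Big(c_1-\frac CR\Big)=2\alpha m. \tag{7}$$

Since $\min(|b_i|,1)\ge\min(b_i^2,1)$, the design is $\alpha$-spread, and Theorem 3.2 applies. $\square$

## 4 Iterative Truncation on Residuals

**Theorem 4.1.** *Let the design and $\alpha$ be as in Theorem 1.2, and let $m\ge1024L/\alpha^2$. Suppose that $B\ge1$ and $\|\beta_0-\beta^*\|_{\Sigma_n}\le B/2$. Run the algorithm below with $K=\lceil\log_2B\rceil$ and any integer $T\ge n/L$. With probability at least $1-(K+1)n^{-6}$, its output $\tilde\beta$ satisfies*

$$\|\tilde\beta-\beta^*\|_{\Sigma_n}\le\frac{256}{\alpha^2}\cdot\frac{\sqrt{nd\ln n}}{m}.$$

**Remarks.** Chaudhary et al. take $T\ge\sqrt n\ln n$, which is covered because $n/L=\sqrt{n/(d\ln n)}$. Their $\ell_2$ bound follows from $\|u\|\le\lambda_{\min}(\Sigma_n)^{-1/2}\|u\|_{\Sigma_n}$.

**The Algorithm.** This is their Algorithm 1, with the least squares step written out. Start at $\beta=\beta_0$. In stage $k=0,\dots,K$, set $\delta=B/2^k$ and repeat $T$ times the update

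$$\beta\leftarrow\beta+\frac1n\Sigma_n^{-1}\sum_{i=1}^n\phi_\delta\big(y_i-\langle x_i,\beta\rangle\big)\,x_i. \tag{8}$$

Output the last iterate.

**Proof Overview.** We compare each truncated residual with its value at $\beta^*$ rather than with its expectation. The noise term is then one vector per stage, which Lemma 3.5 bounds. The rest of the update contracts the error by Lemma 3.4.

*Proof.* Use the coordinates from the proof of Theorem 1.2. In them, the update is (8) with $\Sigma_n$ equal to the identity. Put

$$\rho=\frac{\alpha^2m}{32n},\qquad\Delta=\frac{4L}{\rho n}=\frac{128L}{\alpha^2m}\le\frac18.$$

*The random events.* Apply Lemma 3.4 with $t=\frac14$, so that $p\ge\frac18$. For any $u$, write $a_i=\langle x_i,u\rangle$. We have $\min(a_i^2,|a_i|\|u\|)\ge\alpha\|u\|(|a_i|-\alpha\|u\|)$, since either the right side is negative or the left side is at least $\alpha\|u\||a_i|$. So (6) gives

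$$\sum_{i\in G}\min\big(a_i^2,|a_i|\|u\|\big)\ge\alpha\Big(\frac{\alpha m}{8}-3L\Big)\|u\|^2\ge2\rho n\|u\|^2\qquad\forall u. \tag{9}$$

For each of the $K+1$ values of $\delta$, apply Lemma 3.5 with $\eta_i=\phi_\delta(\epsilon_i)/\delta$. It shows that $g_\delta:=\frac1n\sum_i\phi_\delta(\epsilon_i)x_i$ has norm at most $4L\delta/n=\rho\Delta\delta$. These events fail with total probability at most $(K+1)n^{-6}$. The rest of the proof is deterministic.

*One step.* Suppose that $u=\beta-\beta^*$ satisfies $\|u\|\le\delta/2$. Since $\phi_\delta$ is nondecreasing and 1-Lipschitz, we can write $\phi_\delta(\epsilon_i)-\phi_\delta(\epsilon_i-a_i)=w_ia_i$ with $w_i\in[0,1]$. The next error is

$$u^+=u-h+g_\delta,\qquad h:=\frac1n\sum_iw_ia_ix_i.$$

The design matrix has operator norm $\sqrt n$, so

$$\|h\|^2\le\frac1n\sum_iw_i^2a_i^2\le\frac1n\sum_iw_ia_i^2=\langle h,u\rangle.$$

Every stage has $\delta\ge\frac12$. Hence each $i\in G$ has $|\epsilon_i|\le\delta/2$, and so $w_i|a_i|\ge\min(|a_i|,\delta/2)\ge\min(|a_i|,\|u\|)$. By (9), $\langle h,u\rangle\ge2\rho\|u\|^2$. It follows that $\|u-h\|^2\le\|u\|^2-\langle h,u\rangle\le(1-\rho)^2\|u\|^2$, and therefore

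$$\|u^+\|\le(1-\rho)\|u\|+\rho\Delta\delta. \tag{10}$$

*The stages.* By (10), a stage that starts with $\|u\|\le\delta/2$ maintains this bound. Since $(1-\rho)^T\le1/(\rho T)\le\Delta$, it ends with

$$\|u\|\le(1-\rho)^T\delta/2+\Delta\delta\le2\Delta\delta\le\delta/4.$$

This is the starting condition for the next stage, and the first stage satisfies that condition by assumption. The last stage has $\delta\le1$, so the final error is at most $2\Delta$. $\square$

## Conclusion and Future Directions

Both guarantees of Chaudhary et al. follow from inequality (6) and a bound on a randomly signed sum of the covariates. The rates are theirs, and the contribution here is the proof. It would be interesting to know whether an equally short argument gives the faster rates that other estimators achieve under stronger design assumptions.

## A Additional Related Work

Several ingredients of the proof are known.

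- Splitting the L1 loss between clean and corrupted observations is the standard argument for exact recovery [Candès and Tao, 2005, Karmalkar and Price, 2018].
- Lemma 3.3 is a version of the interpolation property of orthogonal $\ell_1$ fits [Norback and Morris, 1980, Späth and Watson, 1987].
- Conditioning on the few points that determine a candidate, as in Lemma 3.4, is the sample compression argument of Littlestone and Warmuth [1986].
- Chaudhary et al. also bound a signed sum of the covariates, and also single out observations with small noise. Their threshold varies with the unknown error, while ours is fixed in advance.
- In Section 4, the inequality $\|u-h\|^2\le\|u\|^2-\langle h,u\rangle$ is the one Chaudhary et al. apply to the expected update. The induction over stages follows them and Liang and Yuan [2020].

**Prior work and direct comparisons.** The closest relative of Section 3 is Theorem 3.1 of Gao and Lafferty [2020]. It proves exact recovery when a random fraction of the responses is noiseless. It assumes an $\ell_1$ lower bound, a signed-sum bound and a spectral upper bound on the design, and it invokes an empirical process lemma.

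The closest relative of Section 4 is the analysis of the Huber loss by d'Orsi et al. [2021], since (8) is a preconditioned gradient step on that loss. They bound the gradient at $\beta^*$ and obtain curvature from the observations with small noise, and we follow that division. Their curvature bound is proved by a covering argument.

Another standard approach to L1 regression bounds the expected loss from below and controls the deviation from it uniformly, typically by symmetrization, contraction and concentration of a supremum. Diakonikolas et al. [2026] give a recent analysis through the expected loss for Gaussian designs with contaminated responses. Section 3 needs neither the expected loss nor these tools.

Compton and Schramm [2026] obtain the faster rate $\tilde O((nd^3/m^4)^{1/6})$ with a different estimator. They assume that all covariates are i.i.d., sub-Gaussian and well conditioned, so their theorem does not imply those above.

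## B The Case $|S|>m$

In Theorem 1.1, surplus indices can simply be dropped from $S$. Theorem 4.1 of Chaudhary et al. can be read as allowing $|S|>m$ while keeping the factor $1/m$ in (3). Our Theorem 4.1 holds under this reading too. The derivation of (7) is unaffected, so only (9) needs another proof.

Consider the sets $A(v)=\{i\in S:|\langle x_i,v\rangle|>1\}$ for $v\in\mathbb R^d$. They are not random, because the design is fixed. Shrinking $v$ slightly preserves $A(v)$ and moves $v$ off all the hyperplanes $\langle x_i,v\rangle=\pm1$. By Schläfli's classical bound, $2n$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{j\le d}\binom{2n}{j}\le(3n)^d$ regions. So there are at most $(3n)^d$ such sets.

The set $G$ contains each $i\in S$ independently with probability $p\ge\frac18$. By (4), every $v$ satisfies $|G\cap A(v)|\ge|A(v)|/8-2L$, except with total probability $(3n)^dn^{-8d}\le3n^{-7}$. For a unit vector $\theta$ and $b_i=\langle x_i,\theta\rangle$, this and (7) give

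$$\sum_{i\in G}\min(b_i^2,1)=\int_0^1\big|G\cap A(\theta/\sqrt s)\big|\,ds\ \ge\ \frac18\sum_{i\in S}\min(b_i^2,1)-2L\ \ge\ \frac{\alpha m}{4}-2L\ \ge\ 2\rho n.$$

Since $\min(b_i^2,|b_i|)\ge\min(b_i^2,1)$, the lower bound $2\rho n\|u\|^2$ in (9) follows by homogeneity. The total failure probability is at most $(2K+5)n^{-7}\le(K+1)n^{-6}$, as before. $\square$
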